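# Finite Sample Identification of Chaotic Neural Networks of Polynomial Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The teacher-student model asks for the weights and biases of a neural network, given finitely many input-output pairs. For smooth activations, efficient recovery is well understood with one hidden layer. For deep networks, the known guarantees are partial or have a cost that grows at least exponentially with the depth. This paper removes the exponential dependence for random tanh networks with biases, throughout their chaotic phase. We give a deterministic algorithm that recovers every parameter of a network of width $n$ and depth up to $n^{1/100}$ from finite-precision queries to its scalar output. It runs in polynomial time, with an exponent independent of the depth, and the hidden layers may be polynomially wider than the input. The method has two steps. First, complex poles of the output reveal directions that saturate a single neuron, and extrapolation along them isolates that neuron. Second, we transport these directions through the input space, which lets us observe every hidden layer without recursion.

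## 1 Introduction

Fitting a neural network to data is NP-hard in the worst case [1], so theoretical work often assumes that the labels come from an unknown *teacher network*. The strongest goal in this *teacher-student model* is identification: recovering the parameters of the teacher, up to the symmetries of the architecture. A student that achieves this also agrees with the teacher away from the training data.

Much is known for one hidden layer. Fornasier, Klock, Mondelli and Rauchensteiner [2] identify random shallow networks with biases whose width is nearly quadratic in the input dimension. They close by asking for a complete procedure for deep networks with biases.

Depth brings a specific difficulty. The natural plan is to remove one layer and recurse. If each removal doubles the number of queries, or loses a fixed fraction of the available digits, the total cost is exponential in the depth. The problem looks hardest in the *chaotic phase* [3, 4], where every layer stretches small perturbations by a constant factor and the output oscillates on an exponentially small scale. For random networks with sign activations, statistical query learning is known to become exponentially hard with depth [5].

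**Main contributions.** We show that chaotic tanh networks can be identified in polynomial time even when their depth is a power of their width. The teacher $f:\mathbb R^D\to\mathbb R$ is given by $h^0(x)=x$ and

$$
z^\ell=W_\ell h^{\ell-1}+\tau_\ell,\qquad h^\ell=\tanh(z^\ell)\quad(1\le \ell\le L),\qquad f=z^{L+1}=W_{L+1}h^L+\tau_{L+1}.\tag{1}
$$

**Theorem 1 (Informal).** *Let $f$ be a Gaussian random network (1) in the chaotic phase, with width and input dimension $n$ and depth $L\le n^{1/100}$. With high probability, all weights and biases can be recovered in polynomial time from $n^C$ queries answered to $(L\log n)^{O(1)}$ digits. The exponent $C$ does not depend on $L$.*

To our knowledge, this is the first polynomial-time identification guarantee for fully connected networks with a smooth activation and polynomially growing depth. The formal statement allows any nondecreasing sequence of polynomial widths. It needs no learnability condition, initial guess or assignment of neurons to layers.

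**Related work.** Fefferman [6] proved that a generic deep tanh network is determined by its entire input-output map, using the singularities of its analytic continuation. Vlačić and Bölcskei [7] developed this approach further. Grohs and Trödler [8] show that $2P+1$ generic samples, where $P$ is the number of parameters, give Lipschitz stability on compact sets of regular parameters. These results concern information rather than running time.

Efficient query algorithms for one hidden layer include [9, 10]. For deeper smooth networks, [11, 12] approximate the gradients of the preactivations, called *entangled weights*, from Hessians. The assignment to layers and the recovery of the biases remain heuristic there. Tang, Chen, Ding and Fang [13] identify input-convex polynomial networks with a query bound of order $D^{L^2+O(L)}$. Daniely, Srebro and Vardi [14] learn random networks of constant depth to constant prediction error in polynomial time.

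For ReLU networks, geometric reconstruction is studied in [15–17], and [18] extends such attacks to smooth activations. We know of no end-to-end polynomial guarantee for these attacks on smooth networks of growing depth.

**Technical tools and innovations.** *Isolating a neuron:* We take from [6] the use of complex poles, and from [2, 12] the use of incoherent weight directions. Saturation of the activation is also exploited in [11, 18]. We combine these ideas into a linear formula for the output of one hidden neuron. It has an exponentially small error and amplifies noise only polynomially. As a result, the digits lost in successive layers add up rather than compound. Chaos helps to find the required directions, because it makes the last layer the most sensitive one. The poles are located by a ratio of contour integrals, in the manner of Delves and Lyness [19], with a Carleman-type weight.

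*Removing the recursion:* Once the last hidden layer is observed, inverting the layers already identified reveals a deeper one. This works only in an exponentially small ball, while identifying the deeper layer requires exponentially longer excursions. Our main new step is a predictor-corrector scheme that covers this distance in polynomially many moves. It extrapolates the slowly varying deep layer, uses it to predict the isolating directions at the next point, and measures again there.

**Notation.** We write $U_\ell$ for the set of neurons in layer $\ell$ and $U_{\le\ell}=U_1\cup\dots\cup U_\ell$. A neuron $u$ has preactivation $z_u$ and output $h_u$. Norms are Euclidean or operator norms, and $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors. The standard basis vectors are $\mathbf e_i$, and $M^\dagger$ is the pseudoinverse of $M$. Constants $c,C$ and those in $O(\cdot)$ depend only on the model parameters $\sigma,\sigma_b,\kappa$ below.

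## 2 Network model and main result

Let $m_\ell=|U_\ell|$ and $m_0=D$. Fix $\sigma,\sigma_b>0$ and $\kappa\ge1$. For a standard Gaussian $Z$, put

$$
V(q)=\sigma_b^2+\sigma^2\,\mathbb E\tanh(\sqrt qZ)^2,\qquad \chi(q)=\sigma^2\,\mathbb E\tanh'(\sqrt qZ)^2.\tag{2}
$$

The function $V$ is increasing, while $V(q)/q$ and $\chi(q)$ are strictly decreasing. Let $q_*$ be the unique fixed point of $V$. We make the following assumptions.

**(M1)** The hidden widths satisfy $m_1\le\dots\le m_L$. With $n=\min\{D,m_1\}$, we have $\max\{D,m_L\}\le n^\kappa$ and $L\le n^{1/100}$.

**(M2)** For $\ell\le L$, the entries of $W_\ell$ are $\mathcal N(0,\sigma^2/m_{\ell-1})$ and those of $\tau_\ell$ are $\mathcal N(0,\sigma_b^2)$, all independent. The output weights are arbitrary numbers of modulus in $[n^{-\kappa},n^\kappa]$, and $|\tau_{L+1}|\le n^\kappa$.

**(M3)** The network is chaotic: $\chi(q_*)>1$.

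Condition (M3) is the usual definition of the chaotic phase [3, 4]. It holds for every $\sigma>1$ when $\sigma_b$ is small, and for every $\sigma_b$ when $\sigma$ is large. Access to the teacher is as follows.

**(G1)** The architecture and $\sigma,\sigma_b,\kappa$ are known. We may query $f$ at adaptively chosen real points. Each answer has an arbitrary error of modulus at most $\epsilon$.

We count real arithmetic operations, with elementary functions at unit cost. Let $\theta$ be the vector of all weights and biases. Two parameter vectors are *equivalent* if they differ by permuting neurons within layers and by negating the incoming weights, bias and outgoing weights of individual neurons. Equivalent parameters give the same $f$.

> **Algorithm 1: Network reconstruction**
>
> 1. For $\ell=L,L-1,\dots,1$, find an isolating direction for each neuron of layer $\ell$ (Algorithm 2), and compute $\widehat W_{\ell+1},\hat\tau_{\ell+1}$ by (7). Both tasks use values of $z^{\ell+1}$. These are queried if $\ell=L$, and obtained by transport (Algorithm 3) otherwise.
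> 2. Compute $\widehat W_1,\hat\tau_1$ by (9).
> 3. Refine all parameters with $O(\log(1/\epsilon))$ steps of iteration (10).

**Theorem 2 (Main result on network reconstruction).** *Assume (M1)–(M3) and (G1), and put $H=\lceil L\log^2 n\rceil$. There are $C,n_0$, depending only on $\sigma,\sigma_b,\kappa$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$ over the hidden layers.*

*For every admissible output layer and every $0<\epsilon\le e^{-H^3}$, Algorithm 1 uses at most $n^C$ queries and $n^C\log(1/\epsilon)$ operations. It returns $\hat\theta$ such that, up to equivalence,*

$$
\|\hat\theta-\theta\|\le e^{H^2}\epsilon.\tag{3}
$$

*If the answers are exact, iteration (10) converges linearly to a vector equivalent to $\theta$.*

The number of queries does not depend on $\epsilon$, and all of them lie in the ball of radius $\sqrt D$. For polylogarithmic depth, polylogarithmically many digits per answer suffice. The proof is in Appendix D. It combines the deterministic Propositions 7–10 with the probabilistic Proposition 11.

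## 3 Identification of a single layer

From now on we replace $f(x)$ by $f(\sqrt D x)$, so the entries of $W_1$ have variance $\sigma^2$. Undoing this scaling only decreases the error in (3). We take $n$ large, so that $n^{O(L)}\le e^H$, and set

$$
B=H^3,\qquad R=H^{10},\qquad d=H^{42},\qquad \delta=e^{-2H}.\tag{4}
$$

By (M1), $dH=o(\sqrt n)$. We identify $\mathbb R^d$ with the span of the first $d$ input coordinates, and $\nabla$ is the gradient in these coordinates.

Let $\lambda=\chi(q_*)^{1/2}>1$, and define $\gamma\in(0,1/100]$ by $1-10\gamma=\max\{1/\lambda,9/10\}$. We then fix, in this order, a small $r\le1/2$, a large $C_1$, a small $\eta\le\gamma/100$ and a large $A$. Put $T=C_1\sqrt{\log n}$ and $d_0=\lceil A\log n\rceil$. In particular, $3T/\sqrt{d_0}\le r/4$.

The typical sensitivity of layer $\ell$ at a real point $x$ is the deterministic number $s_\ell(x)$ given by

$$
q_1=\sigma_b^2+\sigma^2\|x\|^2,\qquad q_{\ell+1}=V(q_\ell),\qquad s_1=\sigma,\qquad s_{\ell+1}=\chi(q_\ell)^{1/2}s_\ell .
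$$

For $\|x\|\le r$ we have $q_\ell\le q_*$ for all $\ell$. Hence

$$
s_\ell(x)\ge1,\qquad \lambda\le s_{\ell+1}(x)/s_\ell(x)\le\sigma.\tag{5}
$$

The analysis uses complex inputs. Let $g(z)$ be $\tanh z$ times a smooth even cutoff in $\operatorname{Im}z$. The cutoff equals $1$ for $|\operatorname{Im}z|\le\frac\pi2(1-\gamma/2)$ and $0$ for $|\operatorname{Im}z|\ge\frac\pi2(1-\gamma/4)$. For complex inputs we evaluate (1) with $g$ in place of $\tanh$, and $\partial_y$ denotes the real directional derivative along $y\in\mathbb C^d$. The map $z^\ell$ is holomorphic near every input at which all earlier neurons satisfy $|\operatorname{Im}z_u|<\frac\pi2(1-\gamma/2)$.

Finally, let $\mathcal V$ consist of the normalized nonzero points of $(\eta/\sqrt{d_0})\mathbb Z^{d_0}$ in the ball of radius $2$. It is a symmetric $\eta$-net of the unit sphere of $\mathbb R^{d_0}\subset\mathbb R^d$. It has at most $(C/\eta)^{d_0}=n^{O(1)}$ elements and can be enumerated in polynomial time. The search directions for layer $\ell$ are $\mathcal V_\ell=\mathcal V/(s_\ell(0)\sqrt{d_0})$. The *slope* of $u$ along $v$ is $\mu_u(v)=\langle\nabla z_u(0),v\rangle$.

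**Definition 3 (Properties of chaotic random networks).**

**(A1)** All parameters have modulus at most $n^C$, all weights have modulus at least $n^{-C}$, and $\sigma_{\min}(W_\ell)\ge n^{-C}$ for $2\le\ell\le L$.

**(A2)** Let $\ell\le L$, let $x\in\mathbb R^d$ with $\|x\|\le r$, and let $w\in\mathbb C^d$ with $\|w-x\|\le r/s_\ell(x)$. For $u\in U_{\le\ell}$ and unit vectors $y,y'\in\mathbb C^d$,

$$
|\partial_yz_u(w)|\le C\sqrt{dH}\,s_\ell(x),\qquad |\partial_y\partial_{y'}z_u(w)|\le C\sqrt{dH}\,s_\ell(x)^2.
$$

**(A3)** For every $\ell\le L$, with $s=s_\ell(0)$:

- (i) Every $u\in U_\ell$ satisfies $|z_u(0)|\le T$ and $\big|\|\nabla z_u(0)\|-s\sqrt d\big|\le\eta s\sqrt d$. It has slope at least $1-3\eta$ along some $v\in\mathcal V_\ell$.
- (ii) Every $v\in\mathcal V_\ell$ has a *leader* $u\in U_\ell$, such that $|\mu_u(v)|\le1+\eta$ and $|\mu_{u'}(v)|\le1-10\gamma+\eta$ for all other $u'\in U_{\le\ell}$.
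- (iii) For $v\in\mathcal V_\ell$ and $u\in U_{\le\ell}$, the map $t\mapsto z_u(tv)-\mu_u(v)t$ is $\eta$-Lipschitz on the complex disc $|t|\le3T$.
- (iv) For $v\in\mathcal V_\ell$, $|t|\le3T$, $u\in U_\ell$ and $u'\in U_{\le\ell}\setminus\{u\}$,
$$
\|\nabla z_u(tv)-\nabla z_u(0)\|\le\eta s\sqrt d,\qquad |\langle\nabla z_u(tv),\nabla z_{u'}(0)\rangle|\le Hs^2\sqrt d .
$$

These properties hold with high probability (Proposition 11), and they are invariant under equivalence.

By (A1) and the chain rule, the derivatives of order at most three of every layer have norm at most $n^{O(L)}\le e^H$. This covers derivatives in the input, in the parameters, and in the preactivations of an earlier layer. It holds for inputs of norm at most $2$ and parameters within distance $1$ of $\theta$. We call it the *crude bound*.

### 3.1 Isolating one neuron

**Definition 4 (Handles).** A vector $p\in\mathbb R^d$ is a *handle* of $u\in U_\ell$ at $x\in\mathbb R^D$, with sign $\varsigma\in\{\pm1\}$, if

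- $|\operatorname{Im}z_{u'}(x+tp)|\le1$ for all complex $|t|\le R$ and all $u'\in U_{\le\ell}\setminus\{u\}$;
- $\varsigma\operatorname{sgn}(t)\,z_u(x+tp)\ge B$ for all real $t$ with $4B\le|t|\le R$.

It is *robust* if these conditions persist when $p$ moves by at most $\delta$ in $\mathbb R^d$, $x$ moves by at most $2\delta$ in $\mathbb R^D$, and $\theta$ moves by at most $\delta$.

A handle saturates $u$ in both directions while the other neurons vary slowly. Incoherence is enough to guarantee this.

**Lemma 5.** *Assume (A1)–(A2). Let $u\in U_\ell$, and let $x\in\mathbb R^d$ satisfy $\|x\|\le r$ and $|z_u(x)|\le H$. Suppose that $p\in\mathbb R^d$ satisfies*

$$
\|p\|\le\frac{C}{s_\ell(x)\sqrt d},\qquad |\langle p,\nabla z_u(x)\rangle|\ge\frac12,\qquad |\langle p,\nabla z_{u'}(x)\rangle|\le\frac{CH}{\sqrt d}\quad(u'\in U_{\le\ell}\setminus\{u\}).
$$

*Then $p$ is a robust handle of $u$ at $x$, with the sign of $\langle p,\nabla z_u(x)\rangle$.*

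Extrapolating from the saturated range back to $t=0$ evaluates the network as if $h_u$ were frozen at $\pm1$. Let $t_1,\dots,t_{2B}$ be the Chebyshev nodes of $[4B,R/2]$, and let $c_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial. Define

$$
\begin{aligned}
J_pF(x)&=\tfrac12\sum_jc_j\big(F(x+t_jp)-F(x-t_jp)\big),\\
N_pF(x)&=F(x)-\tfrac12\sum_jc_j\big(F(x+t_jp)+F(x-t_jp)\big).
\end{aligned}\tag{6}
$$

**Lemma 6 (Isolation).** *We have $\sum_j|c_j|\le8B$. Assume (A1), and let $F=\sum_{u'\in U_\ell}\alpha_{u'}h_{u'}+\beta$ be a coordinate of $z^{\ell+1}$. If $p$ is a handle of $u\in U_\ell$ at $x$ with sign $\varsigma$, then*

$$
|J_pF(x)-\varsigma\alpha_u|\le e^{-B},\qquad |N_pF(x)-\alpha_uh_u(x)|\le e^{-B}.
$$

Suppose that we have positive handles $p_u$ at the origin for all $u\in U_\ell$, and approximate values $\hat z^{\ell+1}$ of $z^{\ell+1}$. We then estimate the next layer by

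$$
\widehat W_{\ell+1}\mathbf e_u=J_{p_u}\hat z^{\ell+1}(0),\qquad \hat\tau_{\ell+1}=\hat z^{\ell+1}(0)-\sum_{u\in U_\ell}N_{p_u}\hat z^{\ell+1}(0).\tag{7}
$$

### 3.2 Finding the handles

By (A3)(ii), only the leader of a search direction can produce a pole near the real axis. The gradient of the pole's position with respect to the base point gives a handle. Algorithm 2 in Appendix A computes it from real queries.

**Proposition 7 (Handle recovery).** *Assume (A1)–(A3) and let $\ell\le L$. There is a set $\mathcal P_\ell$ of at most $|\mathcal V|$ robust handles at the origin, determined by the first $\ell$ layers, each of norm at most $2/(s_\ell(0)\sqrt d)$, with the following property.*

*Suppose that $z^{\ell+1}$ can be evaluated with entrywise error $e^{H^2-B}$ at all points of $\mathbb R^d$ within $\delta^2$ of the segments $[-3T,3T]v$, $v\in\mathcal V_\ell$. Then Algorithm 2 uses $n^{O(1)}$ evaluations and operations and returns exactly one vector for each $u\in U_\ell$. This vector is within $\delta^2/R$ of a handle of $u$ in $\mathcal P_\ell$.*

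## 4 Identification of the deeper layers

### 4.1 Observing hidden layers

A *probe* at $x$ consists of a positive handle $p_u$ at $x$ for every $u\in U_L$. Given a probe, we read the last hidden layer from the queried values $\hat z^{L+1}$ of $f$. We then invert the layers that are already known:

$$
\hat h_u(x)=\frac{N_{p_u}\hat z^{L+1}(x)}{(\widehat W_{L+1})_u}\quad(u\in U_L),\qquad \hat z^k=\operatorname{artanh}\hat h^k,\qquad \hat h^{k-1}=\widehat W_k^\dagger(\hat z^k-\hat\tau_k).\tag{8}
$$

This *read-out* gives $\hat z^{\ell+1}(x)$ using only the estimates with index at least $\ell+2$. The inversion is the reason for requiring nondecreasing widths. For the first layer we use the probe at the origin and put

$$
\hat\tau_1=\hat z^1(0),\qquad \widehat W_1\mathbf e_i=\big(\hat z^1(\delta\mathbf e_i)-\hat z^1(0)\big)/\delta\quad(1\le i\le D).\tag{9}
$$

Call a point *$k$-tame* if all preactivations of layers $k,\dots,L$ have modulus at most $H$ there. Put $\epsilon_k=3e^{5H(L+1-k)-B}$, and note that $\epsilon_k\le e^{H^2-B}$.

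**Proposition 8 (Error propagation).** *Consider any network satisfying (A1), with query errors at most $3e^{-B}$. Apply (7)–(9) from the output layer downwards. Suppose that every vector used as a handle is a positive handle, and that $\hat z^k$ is evaluated only at $k$-tame points.*

*Then, at every stage, $\hat z^k$ has entrywise error at most $\epsilon_k$. For $k\ge2$, the pair $(\widehat W_k,\hat\tau_k)$ has entrywise error at most $e^H\epsilon_k$. The complete estimate $\hat\theta_0$ satisfies $\|\hat\theta_0-\theta\|\le e^{O(LH)-B}$.*

### 4.2 Transport of the probe

To treat layer $\ell<L$, we need $z^{\ell+1}$ near the set

$$
\mathcal S_\ell=\bigcup_{v\in\mathcal V_\ell}[-3T,3T]v\ \cup\bigcup_{p\in\mathcal P_\ell}[-R,R]p,
$$

which lies in the ball of radius $r/(4s_\ell(0))$. By (5), these segments can be exponentially longer than the scale $1/s_L$ on which the last layer varies. However, they are independent of the layers above $\ell$. This yields one more property.

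**(A4)** Let $1\le\ell<L$ and $x\in\mathcal S_\ell$. All preactivations of layers $\ell+1,\dots,L$ at $x$ have modulus at most $H-1$. For every $u\in U_L$, we have $\|\nabla z_u(x)\|\ge2$, and $\nabla z_u(x)/\|\nabla z_u(x)\|^2$ is a robust positive handle of $u$ at $x$.

**Proposition 9 (Transport).** *Assume (A1)–(A4) and let $1\le\ell<L$. Suppose that we have a probe at the origin whose vectors are within $\delta$ of robust positive handles there. Suppose also that the estimates with index at least $\ell+2$ were computed as in Proposition 8.*

*For any $x\in\mathbb R^d$ within $\delta^2$ of $\mathcal S_\ell$, Algorithm 3 computes a probe at $x$ and the value $z^{\ell+1}(x)$ with entrywise error at most $\epsilon_{\ell+1}$. It uses $O(m_Ld^2H^4)$ queries to $f$ and $n^{O(1)}$ operations. Every handle that it uses remains a positive handle if $\theta$ moves by at most $\delta$.*

Transport queries $f$ directly and never calls the procedure for another layer. The costs of the layers therefore add.

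### 4.3 Local convergence of least squares

Steps 1–2 of Algorithm 1 leave a small error even with exact answers. A least-squares fit removes it. Let $b\in\mathbb R^Q$ collect all answers received so far. Let $\Psi(\theta')\in\mathbb R^Q$ collect the values of the network with parameters $\theta'$ at the same points. With $M$ the Jacobian of $\Psi$ at $\hat\theta_0$, we iterate

$$
\hat\theta_{j+1}=\hat\theta_j+M^\dagger\big(b-\Psi(\hat\theta_j)\big).\tag{10}
$$

**Proposition 10 (Local convergence).** *Let $\epsilon\le e^{-B}$ and $Q\le n^{O(1)}$, and let all query points have norm at most $1$. Suppose that (A1) and the handle and tameness hypotheses of Proposition 8 hold for all parameters within $\delta$ of $\theta$. Then*

$$
\|\hat\theta_j-\theta\|\le2^{-j}+\tfrac12e^{H^2}\epsilon\qquad\text{for all }j\ge0.
$$

## 5 Concluding remarks

We have given a complete identification procedure for deep networks with biases, as asked for in [2], in the chaotic phase and with a cost polynomial in the depth. The result is asymptotic. We have not optimized the exponents, and we make no claim about practical performance.

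Three restrictions remain. The search uses the strict expansion in (M3), so the ordered phase and the edge of chaos are not covered. In particular, neither is the scale $\sigma=1$ corresponding to the unit-norm weights of [2]. The read-out needs injective hidden layers, which excludes bottlenecks. Finally, the answers must be accurate to $(L\log n)^{O(1)}$ digits. We do not know whether identification at polynomial depth is possible with inverse-polynomial noise.

## A Proofs: Identification of a single layer

**Proof of Lemma 5.** Put $s=s_\ell(x)$. For $|t|\le R$ we have $\|tp\|\le r/s$. The network is holomorphic near the real point $x$. Taylor's formula and (A2) therefore give, for all $u'\in U_{\le\ell}$,

$$
|z_{u'}(x+tp)-z_{u'}(x)-t\langle p,\nabla z_{u'}(x)\rangle|\le C\sqrt{dH}\,s^2R^2\|p\|^2=O(H^{-1/2}).
$$

For $u'\ne u$ the linear term is $O(RH/\sqrt d)=o(1)$, so $|\operatorname{Im}z_{u'}(x+tp)|\le1/2$. For $u$ and real $t$ with $4B\le|t|\le R$,

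$$
\varsigma\operatorname{sgn}(t)z_u(x+tp)\ge|t|/2-H-1\ge B+1 .
$$

By the crude bound, the perturbations in Definition 4 change each preactivation by at most $e^H(R+3)\delta=o(1)$. ∎

**Proof of Lemma 6.** The interpolant of data bounded by $1$ at Chebyshev nodes has Chebyshev coefficients bounded by $2$. Mapping $[4B,R/2]$ onto $[-1,1]$ sends $0$ to $-1-a$, with $a=O(H^{-7})$. At this point, a Chebyshev polynomial of degree $k<2B$ has modulus at most $e^{k\sqrt{2a}}\le2$. Hence $\sum_j|c_j|\le8B$. Also $\sum_jc_j=1$.

Write $F(x+tp)=\psi(t)+\alpha_uh_u(x+tp)$. By the first handle condition and (A1), $\psi$ is holomorphic and bounded by $e^H$ on $|t|\le R$. On $|t|\le R/2$, it differs from its Taylor polynomial of degree $2B-1$ by at most $2e^H4^{-B}$. Extrapolation is exact for that polynomial, so

$$
\Big|\sum_jc_j\psi(\pm t_j)-\psi(0)\Big|\le16Be^H4^{-B}.
$$

The second handle condition gives $|h_u(x\pm t_jp)\mp\varsigma|\le2e^{-2B}$. Thus $\sum_jc_jF(x\pm t_jp)$ is within $e^{-B}$ of $\psi(0)\pm\varsigma\alpha_u$. Both claims follow from (6). ∎

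For the search, let $F$ be the first coordinate of $z^{\ell+1}$, put $Y=\frac\pi2(1+8\gamma)<2$, and define

$$
I_j(y)=\int_{t_0-3}^{t_0+3}t^jF(y+tv)\,e^{-H^2(t-t_0-\mathrm iY)^2}\,dt\qquad(j=0,1).
$$

> **Algorithm 2: Handle recovery for layer $\ell$**
>
> For every $v\in\mathcal V_\ell$ and $t_0\in\eta\mathbb Z\cap[-2T,2T]$:
>
> 1. For $j=0,1$ and $y\in\{0,\delta^5\mathbf e_1,\dots,\delta^5\mathbf e_d\}$, approximate $I_j(y)$ by $\hat I_j(y)$, using Clenshaw–Curtis quadrature with $O(H^2)$ nodes.
> 2. Discard $(v,t_0)$ if $|\hat I_0(0)|<e^{4\gamma^2H^2}$.
> 3. Otherwise put $\hat t(y)=\hat I_1(y)/\hat I_0(y)$, $\ \widehat G_i=\delta^{-5}\operatorname{Re}\big(\hat t(0)-\hat t(\delta^5\mathbf e_i)\big)$ and $\hat p=\widehat G/\|\widehat G\|^2$.
> 4. Keep $\hat p$ unless its absolute cosine with a vector already kept exceeds $1/2$.

**Proof of Proposition 7.** Put $s=s_\ell(0)$. Fix $v\in\mathcal V_\ell$ with leader $u$, and write $\mu=\mu_u(v)$ and $\zeta(t)=z_u(tv)$. Let $\Omega$ be the convex set $\{|t|\le3T,\ |\operatorname{Im}t|\le Y\}$, and let $\Omega_+$ be its upper half.

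*Step 1: There is at most one pole in $\Omega_+$.* Preactivations are real for real $t$. By (A3)(ii)–(iii), every other $u'\in U_{\le\ell}$ therefore satisfies

$$
|\operatorname{Im}z_{u'}(tv)|\le(1-9\gamma)Y\le\tfrac\pi2(1-\gamma)\qquad(t\in\Omega).
$$

Consequently, for real $t\in\Omega$,

$$
F(tv)=\alpha_u\tanh\zeta(t)+\psi(t),\tag{11}
$$

where $\zeta$ and $\psi$ are holomorphic near $\Omega$. On $\Omega$ we have $|\psi|\le e^H$, $|\zeta'-\mu|\le\eta$ and $|\operatorname{Im}\zeta|\le2$.

Let $E$ be the set of $t\in\Omega_+$ at which $\zeta(t)$ is within $\gamma/4$ of $\pm\mathrm i\pi/2$. On $\Omega_+\setminus E$ we have $|\tanh\zeta|\le C$. Suppose that $E$ is nonempty. Since $|\operatorname{Im}\zeta-\mu\operatorname{Im}t|\le\eta\operatorname{Im}t$, we get $|\mu|\ge0.9$ and $E\subset\{\operatorname{Im}t>1\}$, and only the value $\operatorname{sgn}(\mu)\,\mathrm i\pi/2$ is approached. Moreover, $|\zeta(t)-\zeta(t')|\ge0.8|t-t'|$ on $\Omega$. Hence $E$ has diameter less than $\gamma$, and (11) has at most one pole $t_*$ in $\Omega_+$. This pole is simple, with residue $\alpha_u/\zeta'(t_*)$.

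*Step 2: The pole gives a handle.* If $t_*$ exists, put

$$
G=\operatorname{Re}\frac{\nabla z_u(t_*v)}{\zeta'(t_*)},\qquad p=\frac{G}{\|G\|^2}.
$$

Let $\mathcal P_\ell$ consist of these vectors $p$ as $v$ varies. It depends only on the first $\ell$ layers. By (A3)(i) and (iv),

$$
\|G-\nabla z_u(0)/\mu\|=O(\eta)s\sqrt d,\qquad |\langle G,\nabla z_{u'}(0)\rangle|\le2Hs^2\sqrt d\quad(u'\in U_{\le\ell}\setminus\{u\}),\tag{12}
$$

with an absolute constant in $O(\eta)$. Thus $\|p\|\le2/(s\sqrt d)$ and $\langle p,\nabla z_u(0)\rangle=\mu+O(\eta)$. By Lemma 5, $p$ is a robust handle of $u$ at the origin.

*Step 3: Evaluation of the integrals.* The integrand of $I_j(0)$ continues holomorphically to $|\operatorname{Re}t-t_0|\le4$, $|\operatorname{Im}t|\le1$, where it is bounded by $e^{O(H^2)}$. Clenshaw–Curtis quadrature has positive weights and converges geometrically for such functions [20, Ch. 19]. Hence $O(H^2)$ nodes give error at most $1$. The evaluation errors contribute at most $e^{O(H^2)-B}\le1$.

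Consider the two polygonal paths whose vertices, relative to $t_0$, are

$$
(-3,\ -3+\mathrm iY,\ 3+\mathrm iY,\ 3),\qquad (-3,\ -2,\ -2+\mathrm i(Y-\gamma),\ 2+\mathrm i(Y-\gamma),\ 2,\ 3).
$$

They are at distance at least $\gamma$ from each other in $\{\operatorname{Im}t>1\}$, so one of them avoids $E$. The Gaussian weight has modulus

$$
\exp\big(H^2[(Y-\operatorname{Im}t)^2-(\operatorname{Re}t-t_0)^2]\big),
$$

which is at most $e^{\gamma^2H^2}$ on both paths. The residue theorem gives

$$
\hat I_j(0)=\frac{2\pi\mathrm i\,\alpha_u}{\zeta'(t_*)}\,t_*^j\,e^{-H^2(t_*-t_0-\mathrm iY)^2}+O(e^{2\gamma^2H^2}).\tag{13}
$$

The first term is absent if no pole lies between the chosen path and the real axis.

*Step 4: Every accepted pair is correct.* If $(v,t_0)$ is not discarded, the first term of (13) is present. For $j=0$ its modulus is at least $\frac12e^{4\gamma^2H^2}$. Therefore $\hat t(0)=t_*+O(e^{-\gamma^2H^2})$.

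Shifting the base point by $y=\delta^5\mathbf e_i$ changes all preactivations and their first derivatives by at most $e^{-9H}$. Thus Step 3 applies with the same path. By Rouché's theorem it again encloses one pole, $t_*(y)=t_*+O(e^{-9H})$. The main term for $j=0$ changes by a factor $1+o(1)$, so $\hat t(y)=t_*(y)+O(e^{-\gamma^2H^2})$.

Implicit differentiation of $z_u(y+t_*(y)v)=\operatorname{sgn}(\mu)\,\mathrm i\pi/2$, together with the crude bound, yields

$$
t_*(\delta^5\mathbf e_i)=t_*-\delta^5\,\frac{\partial_{\mathbf e_i}z_u(t_*v)}{\zeta'(t_*)}+O(e^{3H}\delta^{10}).
$$

It follows that $\|\widehat G-G\|\le e^{-6H}$. The map $G\mapsto G/\|G\|^2$ is $1$-Lipschitz outside the unit ball, so $\|\hat p-p\|\le\delta^2/R$.

*Step 5: Every neuron is found once.* Given $u\in U_\ell$, choose $v$ with $\mu_u(v)\ge1-3\eta$. Then $u$ is its leader, and $\zeta$ has a real zero $t_1$ with $|t_1|\le3T/2$. We have $|\zeta(t)-(t-t_1)|\le4\eta|t-t_1|$ on $\Omega$. Rouché's theorem therefore gives a pole within $10\eta$ of $t_1+\mathrm i\pi/2$.

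Choose $t_0$ within $\eta$ of $t_1$. The pole lies below both paths, and

$$
(Y-\operatorname{Im}t_*)^2-(\operatorname{Re}t_*-t_0)^2\ge(4\pi\gamma-10\eta)^2-(11\eta)^2\ge100\gamma^2 .
$$

Since $|\alpha_u|\ge n^{-C}$, (13) shows that the pair is accepted.

Finally, by (12) and (A3)(iv), two accepted vectors have absolute cosine $1-O(\eta)$ if they belong to the same neuron, and $O(\eta)$ otherwise. So exactly one vector is kept per neuron. There are $n^{O(1)}$ pairs $(v,t_0)$, and each needs $O(dH^2)$ evaluations. ∎

## B Proofs: Identification of the deeper layers

**Proof of Proposition 8.** We use downward induction on $k$. The bound for $\hat z^{L+1}$ is the hypothesis on the answers. Suppose that $\hat z^k$ has error at most $\epsilon_k$, where $k\ge2$. By Lemma 6, the entries in (7) have error at most

$$
(m_{k-1}+1)(9B\epsilon_k+e^{-B})\le e^H\epsilon_k .
$$

We claim that $\hat h^{k-1}$ has error at most $n^{O(1)}e^H\epsilon_k\le e^{2H}\epsilon_k$. For $k=L+1$, this follows from Lemma 6 and the lower bound on the output weights. For $k\le L$, (A1) shows that $\widehat W_k$ is injective with $\|\widehat W_k^\dagger\|\le2n^C$. The claim then follows from

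$$
\hat h^{k-1}-h^{k-1}=\widehat W_k^\dagger\big[(\hat z^k-z^k)-(\hat\tau_k-\tau_k)-(\widehat W_k-W_k)h^{k-1}\big].
$$

At a $(k-1)$-tame point, every $u\in U_{k-1}$ has $1-|h_u|\ge e^{-2H}$. The derivative of $\operatorname{artanh}$ between $h_u$ and $\hat h_u$ is thus at most $2e^{2H}$. So $\hat z^{k-1}$ has error at most $2e^{4H}\epsilon_k\le\epsilon_{k-1}$, which completes the induction.

Since $z^1$ is affine, (9) has error at most $2\epsilon_1/\delta$. Summing over the $n^{O(1)}$ parameters gives the last claim. ∎

> **Algorithm 3: Transport to $x$**
>
> Put $x_j=jx/d$ and $K=20H$. Start with the probe at the origin. For $j=0,\dots,d-1$:
>
> 1. For each $w\in\{x_{j+1}\}\cup\{x_{j+1}+e^{-5H}\mathbf e_i:i\le d\}$, use the current probe to read out $z^{\ell+1}(x_j+t(w-x_j))$ at $t=\delta/K,2\delta/K,\dots,\delta$.
> 2. Evaluate the interpolating polynomial at $t=1$. Pass the result forward through the estimated layers to approximate $z^L(w)$.
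> 3. For $u\in U_L$, form the difference quotients $\widehat G_u\approx\nabla z_u(x_{j+1})$. Replace the probe by the vectors $\widehat G_u/\|\widehat G_u\|^2$.
>
> Finally, read out $z^{\ell+1}(x)$.

**Proof of Proposition 9.** Choose $\bar x\in\mathcal S_\ell$ within $\delta^2$ of $x$. Then $\bar x_j=j\bar x/d$ lies in $\mathcal S_\ell$ and is within $\delta^2$ of $x_j$. We show by induction that, after $j$ rounds, each vector of the probe is within $\delta$ of a robust positive handle at $\bar x_j$. This holds for $j=0$ by hypothesis.

Assume it for some $j<d$. Put $s=s_\ell(0)$, and note that $\|w-x_j\|\le1/(ds)$ for each $w$ in the algorithm. The read-out points are within $2\delta$ of $\bar x_j$, so the probe is valid at all of them. They are $(\ell+1)$-tame by (A4) and the crude bound. By Proposition 8, the read-out errors are at most $\epsilon_{\ell+1}$.

For complex $|t|\le2$, the point $x_j+t(w-x_j)$ has norm at most $r/s$. By (A2) at the origin, all preactivations in $U_{\le\ell}$ have imaginary part $O(\sqrt{H/d})$ there. Hence each coordinate of $z^{\ell+1}(x_j+t(w-x_j))$ is holomorphic and bounded by $e^H$ on this disc.

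Hermite's remainder formula [20, Ch. 11], applied on the circle $|t|=2$, bounds the interpolation error at $t=1$ by

$$
2e^H\prod_{k=1}^K\frac{1-k\delta/K}{2-k\delta/K}\le2e^H2^{-K}.
$$

The read-out errors contribute at most $K(K/\delta)^K\epsilon_{\ell+1}\le e^{O(H^2)-B}$. Thus $z^{\ell+1}(w)$ is predicted with entrywise error at most $e^{-12H}$.By the crude bound and Proposition 8, the forward pass gives $z^L(w)$ with error at most $e^{-10H}$. Each difference quotient then has error at most $2e^{-4H}$. Consequently,

$$
\|\widehat G_u-\nabla z_u(\bar x_{j+1})\|\le2\sqrt d\,e^{-4H}+e^H\delta^2\le\delta .
$$

By (A4), both vectors lie outside the unit ball. So $\widehat G_u/\|\widehat G_u\|^2$ is within $\delta$ of the robust positive handle in (A4). This completes the induction, and the case $j=d$ justifies the final read-out.

The algorithm makes $O(d^2K)$ read-outs, each with $O(m_LB)$ queries. The last assertion is part of the definition of robustness. ∎

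**Proof of Proposition 10.** Put $\Lambda=e^{H^2/2}$. We first show that the Jacobian $\Psi'(\theta)$ has smallest singular value at least $1/\Lambda$. Otherwise, choose a unit vector $a$ with $\|\Psi'(\theta)a\|<1/\Lambda$, and put $\theta'=\theta+\Lambda e^{-B}a$. The second derivative of $\Psi$ has norm at most $\sqrt Q\,n^{O(L)}\le e^H$, so

$$
\|\Psi(\theta')-\Psi(\theta)\|\le e^{-B}+e^H\Lambda^2e^{-2B}\le2e^{-B}.
$$

The answers $b$ are therefore $3e^{-B}$-accurate for both $\theta$ and $\theta'$. Since $\|\theta'-\theta\|\le\delta$, Proposition 8 applies to both networks, with the same handles and the same output $\hat\theta_0$. It gives $\Lambda e^{-B}\le2e^{O(LH)-B}$. This is false, because $L=o(H)$.

Let $\rho=e^{H^2-B}$. The ball of radius $\rho$ around $\theta$ contains $\hat\theta_0$, and $\|\Psi'-M\|\le2e^H\rho$ on it. Hence $M$ is injective and $\|M^\dagger\|\le2\Lambda$. If $\hat\theta_j$ lies in the ball, then

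$$
\|\hat\theta_{j+1}-\theta\|\le2\Lambda\big(2e^H\rho\,\|\hat\theta_j-\theta\|+\sqrt Q\,\epsilon\big)\le\tfrac12\|\hat\theta_j-\theta\|+\tfrac14e^{H^2}\epsilon .
$$

Thus all iterates stay in the ball, and the claim follows by summing the geometric series. ∎

## C Proofs: Properties of random networks

**Proposition 11.** *Under (M1)–(M3), properties (A1)–(A4) hold with probability at least $1-1/n$, simultaneously for all admissible output layers.*

Property (A1) is elementary. The bounds on the entries follow from the Gaussian tail and the bounded Gaussian density. For $2\le\ell\le L$ we have $m_\ell\ge m_{\ell-1}$, so each column of $W_\ell$ has a Gaussian component orthogonal to the other columns. The same density bound keeps all these components above $n^{-C}$. The smallest singular value is at least their minimum divided by $\sqrt{m_{\ell-1}}$. Thus (A1) holds with probability at least $1-n^{-2}$ for a suitable $C$.

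For the other properties, introduce the feature maps

$$
\phi^1(x)=(\sigma x,\sigma_b),\qquad \phi^{\ell+1}(x)=\big(\sigma h^\ell(x)/\sqrt{m_\ell},\ \sigma_b\big).
$$

For $u\in U_\ell$ we have $z_u=\langle\xi_u,\phi^\ell\rangle$, where the $\xi_u$ are independent standard Gaussian vectors. The next lemma is a finite-width, complex version of the length and curvature recursions of [3]. Its constants do not depend on the depth.

**Lemma 12.** *With probability at least $1-2n^{-2}$, the following holds for all $\ell,x,w,y,y'$ as in (A2) and all unit vectors $a\in\mathbb R^d$:*

$$
\|\partial_a\phi^\ell(x)\|=s_\ell(x)\exp\big(O(\|x\|^2+n^{-1/5})\big),\tag{14}
$$

$$
\|\partial_y\phi^\ell(w)\|\le3s_\ell(x),\qquad \|\partial_y\partial_{y'}\phi^\ell(w)\|\le Cs_\ell(x)^2.\tag{15}
$$

**Proof.** First fix $(\ell,x,w,y,y',a)$. Write $s_k=s_k(x)$ and $\nu=n^{-1/4}$, and let $\operatorname{avg}$ denote the average over $u\in U_k$.

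Condition on the layers below $k$, and let $\zeta$ be a real unit vector determined by them. Outside an event of probability $Ce^{-c\sqrt n}$, the following two facts hold. By Bernstein's inequality [21], the averages of

$$
g(z_u(x))^2,\qquad g(z_u(x))g'(z_u(x))\langle\xi_u,\zeta\rangle,\qquad g'(z_u(x))^2\langle\xi_u,\zeta\rangle^2
$$

are within $\nu$ of their means. By Gaussian concentration of the $\ell^4$ norm, $\operatorname{avg}\langle\xi_u,\zeta\rangle^4\le C$. We use these facts for a bounded number of vectors per layer, treating real and imaginary parts separately.

*Lengths.* The numbers $\hat q_k=\|\phi^k(x)\|^2$ lie in $[\sigma_b^2,\sigma_b^2+\sigma^2]$ and satisfy $\hat q_{k+1}=V(\hat q_k)+O(\nu)$. Since $V$ increases and $V(q)/q$ decreases, $\log V$ is $1$-Lipschitz in $\log q$. Hence $\hat q_k=q_k+O(L\nu)$ and $\chi(\hat q_k)=\chi(q_k)+O(L\nu)$.

*Real derivatives.* Put $\chi_0(q)=\sigma^2\mathbb E[Z^2g'(\sqrt qZ)^2]$. The first factor increases with $|Z|$ and the second strictly decreases. So $\chi_0<\chi$, and by compactness $\chi_0\le(1-c)\chi$ on the interval above. If $\zeta$ has cosine $\rho$ with $\phi^k(x)$, then

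$$
\sigma^2\operatorname{avg}g'(z_u(x))^2\langle\xi_u,\zeta\rangle^2=(1-\rho^2)\chi(\hat q_k)+\rho^2\chi_0(\hat q_k)+O(\nu).\tag{16}
$$

Only the component of $\zeta$ along $\phi^k(x)$ contributes to the mean of the mixed term. Cauchy–Schwarz therefore gives

$$
\sigma^2\big|\operatorname{avg}g(z_u(x))g'(z_u(x))\langle\xi_u,\zeta\rangle\big|\le|\rho|\sqrt{V(\hat q_k)\chi_0(\hat q_k)}+O(\nu).
$$

Let $\rho_k$ be the cosine between $\partial_a\phi^k(x)$ and $\phi^k(x)$. Then $|\rho_1|\le\sigma\|x\|/\sigma_b$. As long as $|\rho_k|$ is below a small constant, the last two displays give

$$
|\rho_{k+1}|\le|\rho_k|\sqrt{\frac{1-c}{1-\rho_k^2}}+O(\nu)\le(1-c/4)|\rho_k|+O(\nu).
$$

For small $r$, induction yields $\sum_k\rho_k^2=O(\|x\|^2+L\nu^2)$. By (16), layer $k$ multiplies $\|\partial_a\phi^k(x)\|^2$ by $\chi(q_k)(1+O(\rho_k^2+L\nu))$. Since $L^2\nu\le n^{-1/5}$, this proves (14).

*Complex derivatives.* Put $\Delta_k=\phi^k(w)-\phi^k(x)$. The real differential of $g$ at $z_u(w)$ differs from multiplication by $g'(z_u(x))$ by at most $C|\langle\xi_u,\Delta_k\rangle|$. Put

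$$
\beta_k=\frac{s_{k+1}}{s_k}\big(1+CL\nu+C\|\Delta_k\|\big).
$$

Equation (16), the fourth-moment bound and Cauchy–Schwarz give

$$
\|\Delta_{k+1}\|\le\beta_k\|\Delta_k\|,\qquad \|\partial_y\phi^{k+1}(w)\|\le\beta_k\|\partial_y\phi^k(w)\|,
$$

$$
\|\partial_y\partial_{y'}\phi^{k+1}(w)\|\le\beta_k\|\partial_y\partial_{y'}\phi^k(w)\|+C\|\partial_y\phi^k(w)\|\,\|\partial_{y'}\phi^k(w)\| .
$$

Suppose that $\|\Delta_j\|\le2s_j\|w-x\|$ for all $j\le k$, where $k<\ell$. By (5), $\|\Delta_j\|\le2r\lambda^{j-\ell}$. For small $r$ we then have

$$
\prod_{j\le k}\big(1+CL\nu+C\|\Delta_j\|\big)\le2,
$$

so the same bound holds for $\Delta_{k+1}$. It follows that $\|\partial_y\phi^k(w)\|\le2s_k$ for all $k\le\ell$, and likewise for $y'$. Since $\phi^1$ is affine, using (5) once more gives

$$
\|\partial_y\partial_{y'}\phi^\ell(w)\|\le C\sum_{k<\ell}s_k^2\,\frac{s_\ell}{s_{k+1}}\le Cs_\ell\sum_{k<\ell}s_k=O(s_\ell^2).
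$$

*Uniformity.* The admissible tuples have an $e^{-3H}$-net of size $e^{O(dH)}$. Since $dH=o(\sqrt n)$, a union bound proves the estimates on this net. On the event (A1), the derivatives involved and the functions $s_\ell,s_\ell^2$ are $e^H$-Lipschitz. As $s_\ell\ge1$, the estimates extend to all tuples in the form stated. ∎

**Proof of Proposition 11.** We use two standard facts [21]. Let the complex vector $\zeta$ and the real matrix $M$ with $j$ columns be independent of $\xi_u$. Then

$$
\mathbb P\big(|\langle\xi_u,\zeta\rangle|>t\|\zeta\|\big)\le4e^{-t^2/4}.\tag{17}
$$

Moreover, with probability at least $1-2e^{-ct^2}$,

$$
\sigma_{\min}(M)(\sqrt j-t)\le\|M^\top\xi_u\|\le\|M\|(\sqrt j+t).\tag{18}
$$

In each application we first take a union bound in (17) or (18), and then insert the estimates of Lemma 12. Each of the finitely many families of events below fails with probability $O(n^{-2})$.

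*Property (A2).* Apply (17) with $t=C\sqrt{dH}$ to the vectors in (15), for all neurons and all points of the net in Lemma 12. Extend to all points by the crude bound, and use that $s_k\le s_\ell$ for $k\le\ell$.

*Property (A3)(i)–(ii).* Since $\|\phi^k(0)\|\le C$, (17) gives $|z_u(0)|\le T$ when $C_1$ is large. By (14), the differential of $\phi^k$ at $0$ has all its singular values on $\mathbb R^d$ equal to $(1+o(1))s_k(0)$. Hence (18) gives the bound on $\|\nabla z_u(0)\|$.

For $u\in U_k$, let $a_u$ be the first $d_0$ coordinates of $\nabla z_u(0)$, divided by $s_k(0)\sqrt{d_0}$. For large $A$, (18) and (17) give

$$
\big|\|a_u\|-1\big|\le\eta,\qquad |\langle a_u,a_{u'}\rangle|\le\eta
$$

for all neurons $u$ and all $u'\ne u$ in the same layer.

For $v=\omega/(s_\ell(0)\sqrt{d_0})$ with $\omega\in\mathcal V$, the slope of $u\in U_k$ is $\langle a_u,\omega\rangle s_k(0)/s_\ell(0)$. For $k=\ell$, choosing $\omega$ within $\eta$ of $a_u/\|a_u\|$ completes (i). For $k<\ell$, the slope has modulus at most $(1+\eta)/\lambda$. For two neurons of layer $\ell$, the squares of their slopes sum to at most $(1+\eta)^2+\eta$. Thus all but one have modulus at most $0.8$, which proves (ii).

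*Property (A3)(iii).* Put $s=s_\ell(0)$. For $|t|\le3T$ we have $\|tv\|\le r/(4s)$. For $k\le\ell$ and $\vartheta\in\{1,\mathrm i\}$, (15) gives

$$
\|\partial_{\vartheta v}\phi^k(tv)-\partial_{\vartheta v}\phi^k(0)\|\le Cs^2|t|\,\|v\|^2\le CT/d_0 .
$$

Apply (17) to all $\ell,u,v,\vartheta$ and to a $1/n$-net of the disc. The logarithm of the number of cases is at most $d_0\log(C/\eta)+C\log n$. With constants independent of $A$, we obtain

$$
|\partial_{\vartheta v}z_u(tv)-\vartheta\mu_u(v)|\le\frac{CT}{d_0}\sqrt{d_0\log(C/\eta)+C\log n}\le C\sqrt{\frac{\log(C/\eta)}{A}}\le\frac\eta4
$$

for large $A$. By (A2), the left side is $\sqrt n$-Lipschitz in $t$. It is therefore at most $\eta/2$ on the whole disc, which proves (iii).

*Property (A3)(iv).* Use an $e^{-3H}$-net of the disc, so that there are $e^{O(H)}$ cases. By (15), the differentials of $\phi^\ell$ at $tv$ and at $0$ differ by at most $Cs/\sqrt A$ in norm. Apply (18), with $\sqrt d$ as the deviation, to the real and imaginary parts of this difference. For large $A$, this gives the first bound with $\eta/2$.

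For the second bound, put $y=\nabla z_{u'}(0)$. It is independent of $\xi_u$ and has norm at most $2s\sqrt d$. By (17) and (15),

$$
|\langle\nabla z_u(tv),y\rangle|=|\langle\xi_u,\partial_y\phi^\ell(tv)\rangle|\le C\sqrt H\,s^2\sqrt d .
$$

The crude bound extends both estimates to the disc, which gives (iv).

*Property (A4).* Set $\mathcal P_\ell=\emptyset$ when (A3) fails for the index $\ell$. Then $\mathcal S_\ell$ is always a union of $n^{O(1)}$ segments in the ball of radius $r$, determined by the first $\ell$ layers. Choose an $e^{-3H}$-net of it, also determined by those layers. It has $e^{O(H)}$ points.

Let $x$ be a point of this net, and let $u\in U_k$ with $k>\ell$. Then $\phi^k(x)$ and its derivatives are independent of $\xi_u$, so (17) gives $|z_u(x)|\le C\sqrt H$.

Now let $u\in U_L$. By (14), (18) and the smallness of $r$,

$$
\|\nabla z_u(x)\|\ge s_L(x)\sqrt d/4 .
$$

For $u'\ne u$, the vector $\nabla z_{u'}(x)$ is independent of $\xi_u$. By (A2), its norm is at most $C\sqrt{dH}s_L(x)$. Hence (17) and (15) give

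$$
|\langle\nabla z_u(x),\nabla z_{u'}(x)\rangle|\le CH\sqrt d\,s_L(x)^2 .
$$

By the crude bound, these three estimates extend to all of $\mathcal S_\ell$ with slightly worse constants. Lemma 5, applied to $p=\nabla z_u(x)/\|\nabla z_u(x)\|^2$, now proves (A4). ∎

## D Proof of Theorem 2

Work on the event of Proposition 11. Recall that $\epsilon\le e^{-B}$. We show, for $\ell=L,\dots,1$, that each stage of Algorithm 1 meets the hypotheses of Proposition 8.

At stage $\ell$, we can evaluate $z^{\ell+1}$ with error at most $\epsilon_{\ell+1}\le e^{H^2-B}$ at all points of $\mathbb R^d$ within $\delta^2$ of $\mathcal S_\ell$. This follows from (G1) if $\ell=L$, and from Proposition 9 and the earlier stages otherwise. Proposition 7 then returns one handle $\hat p_u$ for each $u\in U_\ell$.

Permute the neurons of layer $\ell$ of the teacher, and change their signs, so that these handles are in order and positive. This replaces $\theta$ by an equivalent vector. It changes neither $z^{\ell+1}$ nor any parameter estimated so far. For $\ell=L$, these handles form the probe at the origin required by Proposition 9.

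The points $\pm t_j\hat p_u$ lie within $\delta^2$ of $\mathcal S_\ell$, so (7) can be evaluated. This completes stage $\ell$.

By robustness, the probe at the origin is also valid at the points $\delta\mathbf e_i$. These points and the origin are $1$-tame by (A3)(i) and the crude bound. So Proposition 8 also covers (9).

There are $L\le n$ stages. Each makes $n^{O(1)}$ evaluations of $z^{\ell+1}$, and each evaluation costs $n^{O(1)}$ queries and operations. The total is at most $n^C$, with $C$ depending only on $\sigma,\sigma_b,\kappa$.

Every read-out point has norm at most $r/4+2\delta$, and every handle $p$ used satisfies $R\|p\|=o(1)$. Hence all queries have norm at most $1$, which is $\sqrt D$ in the original scaling.

Finally, move $\theta$ by at most $\delta$. Property (A1) persists with a larger constant. All handles used remain positive handles, by robustness. All read-out points remain tame, by the margins in (A3)(i) and (A4). Proposition 10 therefore applies. It gives (3) after $O(\log(1/\epsilon))$ iterations, each of polynomial cost, and linear convergence to $\theta$ when the answers are exact. ∎
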